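# Sensor Sequences for Multiple Coverage Beyond the Greedy Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Taus and Tsai proved that the first $n$ sensors of their greedy algorithm achieve at least $1-e^{-n/l}$ times the best multiple coverage possible with $l$ sensors. One sequence serves all $n$ and $l$. Linear programming gives better ratios, but it designs a different network for each budget. We give a randomized polynomial-time algorithm that produces one sequence and, in expectation, strictly improves the greedy bound for all $n$, $l$ and all target orders $k\ge2$. At $n=l$ the guarantee rises from $0.632$ to $3/4$ for the weights used by Taus and Tsai. For equal weights and $k=2,3$, every prefix attains $1-k^ke^{-k}/k!$. Unless NP = RP, this is optimal for general visibility data even if the budget is known. For equal weights and $k\ge4$ we obtain $4/5$, and we prove that the fixed-budget ratio is then out of reach for a single efficiently computed sequence. A deterministic version loses an arbitrarily small factor for large $n$.

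## 1 Introduction

A sensor network that must tolerate failures should observe each point several times. The number of sensors is often unknown at the outset: they are installed one at a time until the coverage is adequate or the budget runs out. It is therefore useful to have a sequence of locations in which every prefix is a good network.

Taus and Tsai [1] measure multiple coverage by a weighted sum $f_k$ of the volumes seen at least $1,\dots,k$ times. Their main theorem states that the first $n$ sensors of an $\epsilon$-approximate greedy algorithm satisfy
$$f_k(P_n)\ge\big(1-e^{-(1-\epsilon)n/l}\big)f_k(P_l^*),\tag{1}$$
where $P_l^*$ is an optimal network of $l$ sensors. We compare with its strongest case, $\epsilon=0$.

The contributions of this paper are:

1. a sequence whose expected coverage improves (1) for all $n$ and $l$;
2. for equal weights, the exact threshold $k\le3$ up to which one sequence can match the best fixed-budget ratio;
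3. a variant that replaces $e^{-n/l}$ by $O(e^{-\gamma n/l})$ for any $\gamma<k$, where the limit $k$ is best possible;
4. a deterministic version for large $n$.

### 1.1 Related work

Bound (1) follows the classical analysis of Nemhauser, Wolsey and Fisher [2]. For $k=1$ the ratio $1-1/e$ is optimal unless P = NP [3]. Barman, Fawzi, Ghoshal and Gürpınar [4] observed that with equal weights the greedy algorithm stays at $1-1/e$ for every $k$, so a general improvement needs another algorithm. For a fixed budget they obtained $1-k^ke^{-k}/k!$ by rounding a linear program. Dudycz et al. [5] and Barman, Fawzi and Fermé [6] treated other weights and proved matching NP-hardness. Fahrbach, Liaee and Zadimoghaddam [7] accelerated the method. None of these algorithms produces nested networks.

Nested solutions are studied in incremental maximization, where it is standard to combine solutions for growing budgets; see [9]. The closest result is that of Bienkowski et al. [8]. They obtain the ratio $1/1.373\approx0.728$ deterministically for every monotone submodular function. Their algorithm needs an optimal solution for each cardinality, which is NP-hard to find here.

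We take the linear program and the comparison with Poisson variables from [4, 6]. Our hardness proof uses the partition gadgets of [3, 6] at two scales. Hard instances with several scales also appear in Rubinstein and Zhao [10]. The new ingredients are the schedule that mixes the fractional optima and its analysis.

## 2 The problem definition

Let $X\subset\Omega_{\rm free}$ be a finite set of sites, such as the grid nodes used for computation in [1]. Put $\phi_x(z)=1$ if $x$ sees $z$, and $\phi_x(z)=0$ otherwise. For a list $P$ of sites let $\mathcal O_{\rm vis}(z,P)=\sum_{x\in P}\phi_x(z)$.

Fix $k\ge2$ and weights $1=w_1\ge\dots\ge w_k>0$. The coverage is
$$f_k(P)=\sum_{i=1}^kw_i\operatorname{Vol}\{\mathcal O_{\rm vis}(\cdot,P)\ge i\}=\int W(\mathcal O_{\rm vis}(z,P))\,dz,$$
where $W(c)=\sum_iw_i\min\{1,(c-i+1)_+\}$. We assume that $f_k$ is not identically zero. Let $P_l^*$ maximize $f_k$ among lists of length $l$.

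> **Sequential multiple coverage.** Find $x_1,x_2,\dots$ such that $P_n=(x_1,\dots,x_n)$ has a large ratio $f_k(P_n)/f_k(P_l^*)$ for all $n$ and $l$.

As in Algorithm 1 of [1], a list may repeat a site. If $\Omega_{\rm free}$ is open, a point visible from $x$ is visible from all sites close enough to $x$. By Fatou's lemma, coinciding sensors can then be moved apart with arbitrarily small loss.

In statements about complexity, $k$ and $w$ are fixed, volume is a finite weighted sum, and the input is an arbitrary $0/1$ visibility matrix $(\phi_x(z))$ with the point weights. We treat logarithms and one-dimensional root finding as exact.

## 3 Methods

### 3.1 The descending price algorithm

For each integer $l\ge0$, let $y^l$ solve the linear program
$$V(l)=\max\Big\{\int W\Big(\sum_{x\in X}y_x\phi_x(z)\Big)dz\ :\ y\ge0,\ \sum_xy_x=l\Big\}.$$
Then $V(l)\ge f_k(P_l^*)$. The sequence $V$ is concave and nondecreasing, and it is constant for $l\ge k|X|$. Its increments $\rho_b=V(b)-V(b-1)$ are therefore nonincreasing and eventually zero.

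We let a price $g$ per sensor fall from $\rho_1$ towards zero. While $\rho_{l+1}<g<\rho_l$, the most profitable fractional network is $y^l$, and we draw sensors from it. For a speed function $\nu>0$ define
$$u_b(g)=\ln\max\{1,\rho_b/g\},\qquad s_b(g)=\int_g^{\max\{g,\rho_b\}}\frac{dp}{p\,\nu(p)},\qquad\tau_l(g)=s_l(g)-s_{l+1}(g).$$
Each $\tau_l$ is nonnegative and can only grow as $g$ falls. Also $\sum_ll\tau_l=\sum_bs_b$.

**Algorithm 1.** Compute $y^l$ for $l\le k|X|$ and put $g_0=\rho_1$. For $n=1,2,\dots$:

1. Find the price $g_n$ with $\sum_bs_b(g_n)=n$.
2. Draw $l$ with probability $l\,(\tau_l(g_n)-\tau_l(g_{n-1}))$.
3. Draw $x_n=x$ with probability $y^l_x/l$.

Different steps use independent randomness.

The speed depends on a parameter $\kappa\in[6/7,1]$. Call a price $g<\rho_1$ *fast* if
$$\sum_b\big(e^{u_b(g)}-1\big)\ge20\sum_bu_b(g),\tag{2}$$
and *slow* otherwise. Put $\nu=1$ at fast prices and $\nu=\kappa$ at slow prices. The slow speed is tuned to the case $n=l$, and the fast speed protects the bound when $n\gg l$.

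Between consecutive $\rho_b$, the difference of the two sides of (2) is strictly convex in $\ln g$. The speed thus switches at most twice there, and the algorithm runs in polynomial time.

### 3.2 A mixing theory

Let $\psi(x)=\mathbb E\,W(\mathrm{Poi}(x))$. A continuous, nondecreasing, concave function $\alpha:[0,\infty)\to[0,1]$ with $\alpha(0)=0$ is *admissible* if
$$\sum_{i=1}^kw_i\,\alpha(T_i)\le\psi(T_1+\dots+T_k)\qquad\text{for all }T_i\ge0.$$

**Proposition 3.1 (Mixing).** For every admissible $\alpha$, Algorithm 1 satisfies
$$\mathbb Ef_k(P_n)\ge\sum_b\rho_b\,\alpha(s_b(g_n)).$$
This also holds for any constant speed.

Write $\alpha_j(s)=\mathbb E\min\{\mathrm{Poi}(js)/j,\,1\}$. Thus $\alpha_1(s)=1-e^{-s}$ and $\alpha_2(s)=1-(1+s)e^{-2s}$. By [4, Lemma 2.2], $\alpha_j(1)=1-j^je^{-j}/j!$.

**Proposition 3.2 (Admissible functions).** The following are admissible:

- (a) $\alpha_j$ for $j\le k$, when the weights are equal;
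- (b) $(1-w_2)\alpha_1+w_2\alpha_2$, for all weights;
- (c) $\min\{\psi(s),1-e^{-3s/2}\}$, for $w=(1,\frac12,\frac14)$.

**Proposition 3.3 (Two speeds).** Let $\alpha$ be admissible and $r\ge0$. Suppose that for all $s\ge0$
$$e^s(1-\alpha(s))\le\max\{1-s^2/8,\ 1/3\},\tag{3}$$
$$\alpha(s)+(1-s)e^{-\kappa s}\ge r.\tag{4}$$
Then $\mathbb Ef_k(P_n)\ge R(n/l)V(l)$ for all $n,l\ge1$. Here $R$ is independent of the environment, $R(1)\ge r$, and $R(t)>1-e^{-t}$ for all $t>0$.

These propositions lead to the main result.

**Theorem 3.1.** Choose the weights and $\kappa$ from any row of the table below. There is a function $R_w$, independent of the environment, such that Algorithm 1 satisfies
$$\mathbb Ef_k(P_n)\ \ge\ R_w(n/l)\,V(l)\ \ge\ R_w(n/l)\,f_k(P_l^*)\qquad\text{for all }n,l\ge1,$$
and
$$R_w(t)>1-e^{-t}\qquad\text{for all }t>0.$$
Moreover, $R_w(1)$ is at least the value in the third column.

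| Weights | $\kappa$ | Guarantee at $n=l$ | Polynomial-time limit (Theorem 4.1) |
|---|---|---|---|
| arbitrary | $1$ | $1-1/e+w_2/11$ | at most $1-1/e+w_2/e$ |
| $(1,\frac12,\frac14)$, as in [1] | $6/7$ | $3/4$ | at most $0.7844$ |
| equal, $k=2$ | $2-\ln3$ | $1-2e^{-2}=0.7293\ldots$ | the same value |
| equal, $k=3$ | $3-\ln\frac{17}2$ | $1-\frac92e^{-3}=0.7759\ldots$ | the same value |
| equal, $k\ge4$ | $6/7$ | $4/5$ | below $\alpha_k(1)$, which is $0.8046\ldots$ for $k=4$ |

In every row, (1) gives $0.6321\ldots$

### 3.3 Nearly complete coverage

If only large values of $n/l$ matter, the price should fall faster.

**Proposition 3.4.** For each $\gamma\in[1,k)$ there is a constant $C=C(w,\gamma)$ such that Algorithm 1 with constant speed $\nu\equiv\gamma$ satisfies
$$\mathbb Ef_k(P_n)\ge(1-Ce^{-\gamma n/l})V(l)\qquad\text{for all }n,l\ge1.$$

Suppose that $l$ sensors can see all of the free space $k$ times. Then $(l/\gamma)\ln(1/\delta)+O(l)$ sensors leave an expected fraction at most $\delta$ seen fewer than $k$ times. Bound (1) gives $l\ln(1/\delta)+O(l)$.

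### 3.4 Removing the randomness

**Proposition 3.5.** For each $\eta\in(0,1/3)$, a deterministic polynomial-time algorithm produces a sequence whose prefixes $Q_n$ satisfy
$$f_k(Q_n)\ge(1-\eta)\,\mathbb Ef_k\big(P_{\lfloor(1-\eta)n\rfloor}\big)\qquad\text{for all }n>\lceil\eta^{-8}\rceil.$$
In particular, $f_k(Q_n)\ge(1-3\eta)R_w(1)f_k(P_n^*)$ for all these $n$.

## 4 Performance limits

**Theorem 4.1.** Assume NP ≠ RP, and consider the expected coverage of randomized polynomial-time algorithms on general visibility matrices.

- (a) Let $t\ge1$ and $1\le d\le k$ be integers. No algorithm guarantees a ratio above $\psi(dt)/W(d)$ at $n=tl$, even if it is given $n$ and $l$.
- (b) For equal weights and $k\ge4$ there is $c_k>0$ such that no algorithm produces one sequence with $\mathbb Ef_k(P_n)\ge(\alpha_k(1)-c_k)f_k(P_n^*)$ for all $n$.

The first two limits in the table come from $d=t=1$, since $\psi(1)\le1-1/e+w_2/e$. The next two come from $d=k$ and $t=1$. Since $\psi(kt)/W(k)\le1-e^{-kt}$, the exponent in Proposition 3.4 cannot exceed $k$.

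Consequently, for equal weights, one efficiently computed sequence can attain the optimal fixed-budget ratio at every budget if and only if $k\le3$.

## 5 Conclusion

Mixing fractional optima along a descending price improves the greedy guarantee while keeping a single sequence for all budgets. The cost is up to $k|X|$ linear programs. The exact ratio remains open for unequal weights and for $k\ge4$, as does a deterministic version for small $n$. Theorem 4.1 concerns arbitrary visibility matrices, so special geometries may allow better ratios.

## Appendix A. Proofs

### A.1 Proof of Proposition 3.1

Evaluate $s_b$ and $\tau_l$ at $g_n$. Fix $z$ and put $o_l=\sum_xy^l_x\phi_x(z)$. The count $\mathcal O_{\rm vis}(z,P_n)$ is a sum of independent Bernoulli variables, with mean $\sum_l\tau_lo_l$.

A concave function $\chi$ on the nonnegative integers satisfies $\chi(c)\le\chi(0)+c(\chi(1)-\chi(0))$. Hence $\mathbb E\chi(\mathrm{Poi}(p))\le\mathbb E\chi(\mathrm{Ber}(p))$. Replacing the summands one at a time gives
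$$\mathbb EW(\mathcal O_{\rm vis}(z,P_n))\ge\psi\Big(\sum_l\tau_lo_l\Big).$$

Let $\xi_i(s)=\min\{1,(o_l-i+1)_+\}$ for $s\in[s_{l+1},s_l)$, and $\xi_i(s)=0$ for $s\ge s_1$. Put $T_i=\int\xi_i$, so that $\sum_iT_i\le\sum_l\tau_lo_l$. Since $0\le\xi_i\le1$ and $\alpha'$ is nonincreasing, $\int\alpha'\xi_i\le\alpha(T_i)$. Therefore
$$\psi\Big(\sum_l\tau_lo_l\Big)\ge\sum_iw_i\alpha(T_i)\ge\sum_iw_i\int\alpha'\xi_i=\sum_l\big(\alpha(s_l)-\alpha(s_{l+1})\big)W(o_l).$$
Integrating over $z$ replaces $W(o_l)$ by $V(l)$. Summation by parts finishes the proof. ∎

### A.2 Proof of Proposition 3.2

We have $\alpha_j'(s)=\Pr[\mathrm{Poi}(js)\le j-1]$, so $\alpha_j$ is concave. An average of $j+1$ independent $\mathrm{Poi}(s)$ variables is the mean of its leave-one-out averages. Jensen's inequality thus gives $\alpha_{j+1}\ge\alpha_j$. With $w_{k+1}=0$,
$$\psi(x)=\sum_j(w_j-w_{j+1})\,j\,\alpha_j(x/j).$$
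So $\psi$ is concave and $\psi(x)\le x$. Below, $x=\sum_iT_i$.

**(a)** By concavity, $\sum_i\alpha_j(T_i)\le k\alpha_k(x/k)=\psi(x)$.

**(b)** In the same way,
$$\psi(x)\ge\sum_j(w_j-w_{j+1})\sum_{i\le j}\alpha_j(T_i)\ge(1-w_2)\alpha_1(T_1)+w_2\alpha_2(T_1)+\sum_{i\ge2}w_i\alpha_2(T_i).$$
This suffices, because the proposed function is at most $\alpha_2$.

**(c)** Here $\psi(x)=\frac74-e^{-x}(\frac74+\frac34x+\frac18x^2)$. Since $\alpha(T)\le T$,
$$\sum_iw_i\alpha(T_i)\le\alpha(T_1)-T_1/2+x/2.$$
As $\psi'(1)>1/2$, the function $\psi(T)-T/2$ increases on $[0,1]$. This settles $x\le1$.

The function $1-e^{-3T/2}-T/2$ decreases for $T\ge1$, and $1-e^{-3/2}<\psi(1)$. So $\alpha(T)-T/2\le\psi(1)-\frac12=0.284\ldots$ for all $T$. Since $\psi(\frac32)-\frac34=0.295\ldots$, concavity of $\psi$ settles $1\le x\le\frac32$.

For $x\ge\frac32$, the AM–GM inequality gives $\sum_iw_i\alpha(T_i)\le\frac74-\frac32e^{-x/2}$. This is at most $\psi(x)$, because
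$$\tfrac32e^{x/2}-\big(\tfrac74+\tfrac34x+\tfrac18x^2\big)\ge\tfrac{x^2}{16}+\tfrac{x^3}{32}+\tfrac{x^4}{256}-\tfrac14>0.\qquad∎$$

### A.3 Proof of Proposition 3.3

Fix $n$, and write $g=g_n$, $u_b=u_b(g)$ and $s_b=s_b(g)$. The following lemma does not depend on the speed.

**Lemma A.1.** Let $c,t>0$ and $0\le r\le ct$. Let $a_b\ge0$ satisfy $\sum_ba_b\ge tl$, with $a_b=0$ whenever $u_b=0$. Suppose that whenever $u_b>0$,
$$e^{u_b}\alpha(a_b)\ge ca_b\qquad\text{and}\qquad\alpha(a_b)+c(t-a_b)e^{-u_b}\ge r.$$
Then $\sum_b\rho_b\alpha(a_b)\ge rV(l)$.

*Proof.* For every $b$,
$$\rho_b\alpha(a_b)\ge cga_b\qquad\text{and}\qquad\rho_b\alpha(a_b)\ge r\rho_b+cg(a_b-t).$$
If $u_b>0$, these are the hypotheses, since $\rho_b=ge^{u_b}$. Otherwise they follow from $\rho_b\le g$ and $r\le ct$. Sum the second inequality over $b\le l$ and the first over $b>l$. ∎

By Proposition 3.1 it suffices to bound $H=\sum_b\rho_b\alpha(s_b)$. We have $\kappa s_b\le u_b\le s_b$. Condition (3) gives $\alpha(s)>1-e^{-s}$ for $s>0$, and so
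$$e^{\kappa s}\alpha(s)\ge2\sinh(s/2)\ge s.\tag{5}$$

**Step 1: the bound at $n=l$.** Put
$$E_b=e^{u_b}\alpha(s_b)-s_b-(re^{u_b}-1)_+.$$
Taking $s=2$ in (4) gives $r\le1-e^{-2}<0.87$. For all $b$, including those with $u_b=0$,
$$\rho_b\alpha(s_b)=g(s_b+E_b)+(r\rho_b-g)_+.$$
As $\sum_bs_b=n$, this yields $H\ge rV(n)+g\sum_bE_b$. We show that $\sum_bE_b\ge0$.

Let $\bar g$ be the least fast price in $[g,\rho_1)$, or $\rho_1$ if there is none. Put $\bar u_b=u_b(\bar g)$. In both cases (2) holds at $\bar g$. All prices in $[g,\bar g)$ are slow, so
$$\lambda_b:=u_b-\kappa s_b\in[0,\bar u_b/7].$$

The number $E_b$ is the minimum of $e^{u_b}\alpha(s_b)-s_b$ and $e^{u_b}(\alpha(s_b)-r)+1-s_b$. The first is nonnegative by (5). By (4) and $s_b\ge\lambda_b$, the second is at least
$$(e^{\lambda_b}-1)(s_b-1)\ge(e^{\lambda_b}-1)(\lambda_b-1)\ge-\lambda_b.$$
Thus $E_b\ge-\bar u_b/7$ for every $b$.

If $\bar u_b>4$, then $\alpha(s_b)>0.99$ by (3), and $s_be^{-u_b}\le\frac76\cdot4e^{-4}<0.09$. In that case
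$$E_b\ge(0.99-0.09-0.87)e^{u_b}\ge0.03\,e^{\bar u_b}.$$
Since $e^u-1\le14u$ on $[0,4]$, inequality (2) gives $\sum_{\bar u_b>4}e^{\bar u_b}\ge6\sum_b\bar u_b$. Therefore
$$\sum_bE_b\ge\big(0.18-\tfrac17\big)\sum_b\bar u_b\ge0.$$

**Step 2: $t=n/l\le4$.** Lemma A.1 with $a_b=s_b$ and $c=1$ gives $H\ge R(t)V(l)$, where
$$R(t)=\inf_{s\ge0}\ \min_{v\in\{\kappa,1\}}\big[\alpha(s)+(t-s)e^{-vs}\big].$$
The minimum is continuous in $s$ and tends to $1$. It therefore suffices to show that it exceeds $1-e^{-t}$ at each $s$.

At $s=0$ it equals $t$. For $0<s\le t$ it exceeds $1-(1+s-t)e^{-s}\ge1-e^{-t}$. For $d=s-t>0$, by (3) and $\kappa\ge6/7$ it suffices that
$$\max\{1-s^2/8,\ 1/3\}+de^{s/7}<e^d.$$
If $s\le5$, this follows from
$$e^d-de^{s/7}\ge e^{s/7}(1-s/7)\ge1-s^2/49.$$
If $s>5$, then $d>1$, and the left side divided by $e^d$ is at most
$$\frac1{3e}+e^{4/7}de^{-6d/7}\le\frac1{3e}+\frac{7e^{4/7}}{6e}<0.89.$$

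**Step 3: $t=n/l>4$.** Prices close to $\rho_1$ are slow. Now let $\bar g$ be the infimum of the slow prices in $[g,\rho_1)$. Put $\bar u_b=u_b(\bar g)$ and $\theta=\frac1l\sum_b\bar u_b$. By continuity, $\sum_b(e^{\bar u_b}-1)\le20\theta l$.

Suppose $\theta\ge6$. Jensen's inequality gives
$$\frac1l\sum_{b\le l}\bar u_b\le\ln(1+20\theta)\le\theta-1,$$
so $\sum_{b>l}\bar u_b\ge l$. Using $\alpha(s_b)\ge1-e^{-\bar u_b}$, we obtain
$$H\ge\sum_b(\rho_b-\bar g)_+\ge V(l)-\bar gl+\bar g\sum_{b>l}\bar u_b\ge V(l).$$

Suppose $\theta<6$. All prices in $[g,\bar g)$ are fast, so $s_b-u_b\le(1/\kappa-1)\bar u_b\le\bar u_b/6$. Hence $\sum_bu_b\ge(t-1)l$. Apply Lemma A.1 with $a_b=u_b\le s_b$, with $c=\frac12$, and with $t-1$ in place of $t$. It gives $H\ge R(t)V(l)$ for
$$R(t)=\inf_{u\ge0}\big[\alpha(u)+\tfrac12(t-1-u)e^{-u}\big].$$
Since $R(t)\le1$, this bound holds for $\theta\ge6$ as well.

As in Step 2, $R(t)>1-e^{-t}$ follows from the pointwise inequality
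$$\max\{1-u^2/8,\ 1/3\}+\tfrac12(u-t+1)<e^{u-t}.$$
With the first term of the maximum, the left side is at most $-(u-2)^2/8\le0$. With the second, use $e^d-\frac12(d+1)\ge\frac12\ln2>\frac13$ for all real $d$.

Finally, replace $R(1)$ by $\max\{R(1),r\}$, which Step 1 permits. ∎

### A.4 Proof of Theorem 3.1

For the first row, use the function $\alpha$ of Proposition 3.2(b). The speed is constant, $u_b=s_b$, and $\alpha(s)>1-e^{-s}$ for $s>0$. Proposition 3.1 and Lemma A.1 give the factor
$$R_w(t)=\inf_{s\ge0}\big[\alpha(s)+(t-s)e^{-s}\big].$$
The bracket equals $t$ at $0$ and tends to $1$ at infinity. For $s>0$ it exceeds $1-(1+s-t)e^{-s}\ge1-e^{-t}$. So $R_w(t)>1-e^{-t}$.

We show below that $\alpha_2$ satisfies (4) with $\kappa=1$ and $r=0.725$. Since $\alpha_1$ satisfies it with $r=1-1/e$,
$$R_w(1)\ge(1-w_2)(1-1/e)+0.725\,w_2\ge1-1/e+w_2/11.$$

For the other four rows, apply Proposition 3.3 to $\min\{\psi,1-e^{-3s/2}\}$, $\alpha_2$, $\alpha_3$ and $\alpha_4$, respectively. All listed values of $\kappa$ lie in $[6/7,1]$. It remains to verify (3) and (4).

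**Condition (3).** The two terms of the maximum cross at $s_*=4/\sqrt3$. The functions $(1+s)e^{-s}$ and $e^{-s/2}$ decrease and are below $1/3$ at $s_*$. Both are also at most $1-s^2/8$ on $[0,s_*]$. For the second this follows from convexity. For the first it holds because
$$\frac{1-(1+s)e^{-s}}{s^2}=\int_0^1ye^{-sy}\,dy$$
decreases in $s$. This proves (3) for $1-e^{-3s/2}$ and for all $\alpha_j$ with $j\ge2$. For $w=(1,\frac12,\frac14)$ we also have $e^s(1-\psi(s))\le1-s^2/4$.

**Condition (4).** Let $\beta$ be one of $\alpha_2,\alpha_3,\alpha_4,\psi,1-e^{-3s/2}$. We must bound
$$D(s)=1-\beta(s)+(s-1)e^{-\kappa s}$$
by $1-r$. In each case $\beta'(s)=q(s)e^{-as}$ for a polynomial $q$. We have $D'<0$ for $s\ge1+1/\kappa$. For smaller $s$, $D'$ has the sign of
$$h(s)=\ln(1+\kappa-\kappa s)+(a-\kappa)s-\ln q(s),\qquad h'=a-\kappa-\frac1{1+1/\kappa-s}-\frac{q'}q.$$
We count the zeros of $h$ in each case.

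- For $\alpha_2$, $a=2$ and $q=1+2s$. Then $h'\le2-\kappa-\frac4{3/2+1/\kappa}\le\frac87-\frac32<0$.
- For $\alpha_3$, $a=3$ and $q=1+3s+\frac92s^2$. With $y=1+3s$,
$$\frac{h'}3\le\frac57-\frac1{7.5-y}-\frac{2y}{y^2+1}.$$
For $y\le2$ the last fraction is at least $\frac45$. For $y\ge2$ it is at least $\frac2{y+1/2}$, and by Cauchy–Schwarz the last two fractions sum to at least $(1+\sqrt2)^2/8>\frac57$. So $h'<0$.
- For $\alpha_4$ and $\kappa=\frac67$, $a=4$ and $q=1+4s+8s^2+\frac{32}3s^3$. Then
$$7\big(\tfrac{13}6-s\big)q\,h'=-20-74s-136s^2+\tfrac{4336}9s^3-\tfrac{704}3s^4.$$
By Descartes' rule and Rolle's theorem, $h$ has at most three zeros.
- For $\psi$ and $\kappa=\frac67$, $a=1$ and $q=1+\frac s2+\frac{s^2}8$. Then $h'\le\frac17-\frac6{13}<0$.
- For $1-e^{-3s/2}$ and $\kappa=\frac67$, $h$ is concave with $h(0)>0$. It has exactly one zero.

In the rows with equal weights and $k=2,3$, the choice of $\kappa$ means that $e^{-\kappa}=\alpha_k'(1)$. Thus $D'(1)=0$. Since $h$ decreases, $D$ is largest at $s=1$. This is (4) with $r=\alpha_k(1)$.

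In the remaining cases, direct evaluation shows that $D'>0$ at the left end and $D'<0$ at the right end of each interval below.

| $\beta$ | $\kappa$ | Intervals | Upper bound for $D$ at the endpoints |
|---|---|---|---|
| $\alpha_2$ | $1$ | $[0.80,0.85]$ | $0.274$ |
| $\alpha_4$ | $6/7$ | $[0.65,0.70]$ and $[1.70,1.75]$ | $0.199$ |
| $\psi$ | $6/7$ | $[0.65,0.70]$ | $0.246$ |
| $1-e^{-3s/2}$ | $6/7$ | $[1.45,1.50]$ | $0.244$ |

By the zero counts, the maximum of $D$ is attained at a critical point in one of these intervals. We have $D''\ge-\kappa^2-2\kappa\ge-3$. The maximum therefore exceeds the value at the nearer endpoint by at most $\frac32(0.025)^2<0.001$. This gives (4) with $r=0.725$, $\frac45$, $\frac34$ and $\frac34$, respectively. ∎

### A.5 Proof of Proposition 3.4

As $x\to\infty$, $W(k)-\psi(x)=O(x^{k-1}e^{-x})$. Choose $x_0>0$ such that $W(k)-\psi(x)\le w_ke^{-\gamma x/k}$ for $x\ge x_0$. Put
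$$c=\psi(x_0)/x_0\le1,\qquad\alpha(s)=\min\{cs,\ 1-e^{-\gamma s}\}.$$

Let $x=\sum_iT_i$. If $x\le x_0$, then $\sum_iw_i\alpha(T_i)\le cx\le\psi(x)$. If $x\ge x_0$, some $T_i\le x/k$, so the sum is at most $W(k)-w_ke^{-\gamma x/k}\le\psi(x)$. Thus $\alpha$ is admissible.

We have $e^{\gamma s}\alpha(s)\ge cs$ and $1-\alpha(s)\le e^{\gamma/c}e^{-\gamma s}$. Hence
$$\alpha(s)+c(t-s)e^{-\gamma s}\ge1-Ce^{-\gamma t},\qquad C=\sup_{d\in\mathbb R}\,(e^{\gamma/c}+cd)e^{-\gamma d}<\infty.$$
If $r=1-Ce^{-\gamma t}$ is negative, there is nothing to prove. Otherwise $s=0$ shows that $r\le ct$, and Lemma A.1 applies with $t=n/l$, $a_b=s_b$ and $u_b=\gamma s_b$. ∎

### A.6 Proof of Proposition 3.5

Let $G_m$ be the first $m$ sensors of the exact greedy algorithm, run on its own. Interleave the two sequences so that the first $n$ terms consist of $G_m$ and $P_{n-m}$, with $m=\lceil\eta n\rceil$. Let $Z_n$ be their coverage. Then $\mathbb EZ_n\ge\mathbb Ef_k(P_{\lfloor(1-\eta)n\rfloor})$.

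A site that has been used $k$ times has zero gain. So for $n\ge k|X|/\eta$, the coverage $Z_n$ is always the largest possible. Only smaller $n$ need attention.

By submodularity, any sensor adds at most $f_k(G_m)/m\le\mathbb EZ_n/(\eta n)$ to a list containing $G_m$. Changing one random sensor therefore changes $Y_n=Z_n/\mathbb EZ_n-1$ by at most $1/(\eta n)$.

McDiarmid's inequality [11] states that a function of at most $n$ independent variables, with differences bounded by $c$, deviates from its mean by $y$ or more with probability at most $2e^{-2y^2/(nc^2)}$. Hence $\Pr[|Y_n|\ge y]\le2e^{-2\eta^2ny^2}$, and $\mathbb EY_n^4\le\eta^{-4}n^{-2}$. It follows that
$$\Phi=\sum_{\lceil\eta^{-8}\rceil<n<k|X|/\eta}Y_n^4\qquad\text{satisfies}\qquad\mathbb E\Phi\le\eta^4.$$

Fix the random sensors one at a time without increasing the conditional expectation of $\Phi$. This takes polynomial time. The first four moments of $Z_n$ are sums over tuples of at most four points, and the joint law of their counts, truncated at $k$, follows from a recursion with at most $(k+1)^4$ states.

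At the end $\Phi\le\eta^4$, so each $|Y_n|\le\eta$. The last claim follows from Theorem 3.1 and $V(n')\ge(n'/n)V(n)$ for $n'\le n$. ∎

### A.7 Proof of Theorem 4.1

We use the following result [6, Proposition 3.2]. For every $h\ge2$ and $\delta>0$ there is a constant-size set $\Gamma$ of colours for which the following problem is NP-hard. The input is a regular $h$-uniform hypergraph with maps $\pi_{S,v}:\Sigma\to\Gamma$, one for each edge $S$ and vertex $v\in S$. A label $\sigma\in\Sigma$ at $v$ gives $v$ the colour $\pi_{S,v}(\sigma)$ in $S$. One must distinguish two cases.

- YES: some labelling gives all vertices of each edge the same colour in that edge.
- NO: under every labelling, at most a fraction $\delta$ of the edges have two vertices of the same colour.

**Lemma A.2.** Fix integers $1\le d\le k$ and $L,B\ge1$, a rational $M\ge0$, and $\eta>0$. Given an integer $N\le|X|$ and a visibility matrix of total volume $1+M$ with two types of sites, it is NP-hard to distinguish the following cases.

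- YES: $f_k(P_N^*)\ge W(d)$ and $f_k(P_{LN}^*)\ge(1+M)W(d)$.
- NO: every list of at most $BN$ sensors, with $aN$ of type 1 and $bLN$ of type 2, has coverage at most $\psi(d(a+b))+M\psi(db)+\eta$.

*Proof.* Take $h$ large, $\delta=B^{-2}h^{-5}$ and $p=d/h$. Let $N$ be the number of vertices, and put $L_1=1$, $L_2=L$. The sites of type $j$ are the tuples $(j,v,\sigma,i)$, where $v$ is a vertex, $\sigma\in\Sigma$ and $1\le i\le L_j$.

There are two regions, of volumes $1$ and $M$, each with uniform measure. A point of either region consists of an edge $S$ and, for each $j\in\{1,2\}$ and $c\in\Gamma$, a $d$-subset $K_{j,c}\subseteq S$ and an index $1\le i_{j,c}\le L_j$. The site $(j,v,\sigma,i)$ sees this point exactly when $v\in S$ and, for $c=\pi_{S,v}(\sigma)$, both $v\in K_{j,c}$ and $i=i_{j,c}$. The one exception is that sites of type 1 see nothing in the second region. The construction has polynomial size.

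In the YES case, take the sites that agree with the labelling. The $N$ sites of type 1 see each point of the first region exactly $d$ times. The $LN$ sites of type 2 do so in both regions.

In the NO case, fix a list. Call an edge *bad* if sensors at two different vertices of it have the same colour in it. An edge carries at most $Bh$ sensors on average, so at most a fraction $1/h$ of the edges carry more than $Bh^2$. Give each occupied vertex the label of one of its sensors, chosen uniformly and independently. Every bad edge with at most $Bh^2$ sensors then has two equal colours with probability at least $(Bh^2)^{-2}$. The fraction of bad edges is thus at most $1/h+\delta B^2h^4=2/h$.

Fix a region and an edge $S$ that is not bad. At a random point over $S$, group the sensors that see it by type and colour. The group counts are independent. Each group belongs to one vertex, so its count $C$ satisfies $\Pr[C>0]\le p$. Put $\mu=\mathbb EC$. For an integer $j\ge1$ and $y=\mu/(j(1-p))$,
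$$\mathbb E\min\{C,j\}\le\min\{\mu,jp\}\le\frac{jy}{1+y}\le j\alpha_1(y)\le j\alpha_j(y)=\mathbb E\min\Big\{\mathrm{Poi}\Big(\frac{\mu}{1-p}\Big),j\Big\}.$$
Each shift $c\mapsto W(c+c_0)$, with $c_0$ a nonnegative integer, is a constant plus a nonnegative combination of the functions $\min\{c,j\}$. We may therefore replace the group counts by Poisson variables one at a time. The mean of $W(\mathcal O_{\rm vis})$ over $S$ is then at most $\psi(\mu_S/(1-p))\le\psi(\mu_S)/(1-p)$, where $\mu_S$ is the mean count.

By regularity, the average of $\mu_S$ over all edges is $d(a+b)$ in the first region and $db$ in the second. Jensen's inequality gives the claimed bound with error at most $(1+M)W(k)\big(\frac2h+\frac p{1-p}\big)$. This is below $\eta$ for large $h$. ∎

Coverage in these instances is bounded by a constant. Suppose an algorithm exceeds the NO bound by a constant in expectation on YES instances. It then exceeds that bound with constant probability on YES instances and never on NO instances, so NP = RP.

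**(a)** Apply this observation with $L=1$, $M=0$, $B=t$ and $\eta$ small.

**(b)** Write $\alpha=\alpha_k$, $r=\alpha(1)$ and $\omega_k=\alpha'(1)$. We first show that
$$\alpha(2)-\alpha(1)<\omega_k^2\qquad(k\ge4).\tag{6}$$
For $k=4$ the two sides are $0.180\ldots$ and $0.187\ldots$ Let $p_k(x)=e^{-x}x^k/k!$, which is largest at $x=k$. Then
$$\omega_{k+1}-\omega_k=p_k(k)-\int_k^{k+1}p_k(x)\,dx>0.$$
For $k\ge5$ the left side of (6) is at most $1-\alpha_5(1)<0.176$. This proves (6).

Write $\omega=\omega_k$. Choose a rational $m\in(0,\omega)$ with $\zeta:=m\omega-(\alpha(2)-\alpha(1))>0$, and put $\theta=\omega-m$. Apply Lemma A.2 with $d=k$, $M=mL$ and $B=L$, where $L$ and $\eta$ satisfy $1/L+2\eta\le\theta\zeta/2$.

For a sequence of sensors, put $F_1=f_k(P_N)/k$ and $F_2=f_k(P_{LN})/k$. Suppose these two prefixes contain $aN$ and $a'N$ sensors of type 1. Then $a\le1$ and $a\le a'$. Recall that $\psi(kx)=k\alpha(x)$. In the NO case, concavity and $\alpha'\le1$ give
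$$F_1\le\alpha(a)+\tfrac1L+m(1-a)+\eta\le r-\theta(1-a)+\tfrac1L+\eta.$$
Using the tangents to $\alpha$ at $2$ and at $1$, we also have
$$\begin{aligned}F_2&\le\alpha(1+a')+M\alpha(1-a'/L)+\eta\\&\le r(1+M)-\zeta+\big(m\omega-\alpha'(2)\big)(1-a')+\eta\\&\le r(1+M)-\zeta+(1-a)+\eta.\end{aligned}$$
The last step uses $0\le\alpha'(2)\le\alpha(2)-\alpha(1)<m\omega\le1$.

Put $A=1+\theta(1+M)$. In the NO case, every sequence satisfies
$$F_1+\theta F_2\le rA-\theta\zeta/2.$$
In the YES case, an algorithm with ratio $r-c_k$ at every budget has $\mathbb E[F_1+\theta F_2]\ge(r-c_k)A$. For $c_k=\theta\zeta/(4A)$ this exceeds the NO bound by a constant, and NP = RP follows as above. ∎
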